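\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}

\title{A Short Universality Proof for a Neural Network\\
Invariant to the Action of Symmetry Subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the sum-product network of Kicki, Ozay and
Skrzypczy\'nski is universal for every permutation group $G \leq S_n$, provided
that it has at least as many latent features as there are elements in a
generating set of polynomial $G$-invariants. The main idea is to split the
generators into orbit sums and to keep only a subfamily whose gradients form a
basis. The inverse function theorem shows that this subfamily separates orbits,
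and universality follows by continuity. The argument needs no polynomial
approximation of the target, no structure theory of the invariant ring and no
error estimates. It applies to every generating set, which also closes a gap in
the original proof.
\end{abstract}

\section{Introduction}

Many learning problems have a symmetry that is known in advance, and it is
natural to build it into the model. PointNet \citep{pointnet} and Deep Sets
\citep{deepsets} do so for all permutations of the input. Often, however, only a
subgroup $G \leq S_n$ preserves the target. For example, the area of a polygon
survives a cyclic shift of its list of vertices, but not an arbitrary reordering.

For such problems, \citet{kicki_a} introduced a network in which a Sum-Product
Layer connects ordinary perceptrons. Their main theorem says that this network
approximates every continuous $G$-invariant function on a compact set, once its
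number $n_{mid}$ of latent features reaches the size $N_{inv}$ of a generating
set of polynomial invariants. Their proof approximates the target by a function
of the generators, approximates each generator by one latent feature, and follows
the errors through the layers. The middle step is possible only for generators of
a special form.

Our aim is a simpler proof of the whole theorem, with the same threshold
$N_{inv}$. We ask the latent features only to tell orbits apart, and we find
$N_{inv}$ such features by extracting a basis from a spanning set of
$\R^{N_{inv}}$. The remaining sections are arranged in this way:
\begin{enumerate}[leftmargin=*,itemsep=0em]
  \item Section~\ref{sec:rw} reviews earlier work and the ideas that we borrow.
  \item Section~\ref{sec:arc} recalls the architecture.
  \item Section~\ref{sec:univ} contains the theorem and its complete proof.
  \item Section~\ref{sec:cost} records a consequence for the cost of the network.
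  \item Section~\ref{sec:comp} works through an example and compares the two proofs.
  \item Section~\ref{sec:conc} concludes.
\end{enumerate}

\section{Related Work}
\label{sec:rw}

The latent size needed for universality is best understood for the full group
$S_n$. \citet{wagstaff} showed that Deep Sets on $n$ scalars need exactly $n$
latent features. For $n$ points in $\R^d$, \citet{syed} proved that at least
$d(n-1)$ are needed.

For subgroups of $S_n$, \citet{maron} proved universality of networks with
high-order tensors. \citet[Proposition~2.3]{yarotsky} combined the Weierstrass
theorem with group averaging to show that a perceptron applied to a generating
set of invariants is universal. The closest work is that of \citet{kicki_a},
whose proof starts from Yarotsky's result and is repeated in \citet{kicki_b}. We
know of no other proof of their theorem.

Another line of work derives universality from the separation of orbits.
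\citet{dym} showed that $2D+1$ generic members of a suitable family of invariants
separate the orbits in $\R^D$. This does not give the threshold $N_{inv}$, which
can be as small as $D$, as it is for $S_n$ acting on $\R^n$.

We borrow two standard ideas. A continuous invariant function factors through any
continuous orbit-separating map on a compact set \citep[Proposition~1.3]{dym},
and polynomial invariants separate the orbits of a finite group \citep{derksen}.
Both are reproved below. The statement of our Lemma~\ref{lem:sep} can also be
deduced from classical theory, since orbit sums span the invariant ring and the
graded Nakayama lemma describes its homogeneous generating sets
\citep{derksen,thiery}. Our gradient argument is a calculus counterpart of that
lemma. The contribution is this direct argument and the short proof it leads to.

\section{$G$-invariant Network}

We first fix the notation, then prove universality, and finally comment on the
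cost of the network.

\subsection{$G$-invariant Network Architecture}
\label{sec:arc}

Let $G \leq S_n$ and $m = |G|$. An input $x \in \R^{n \times n_{in}}$ has rows
$x_1,\dots,x_n$, and $g \in G$ acts by $g(x) = (x_{g(1)},\dots,x_{g(n)})$. The
\emph{orbit} of $x$ is $\{g(x) : g \in G\}$. A function on a set
$V \subset \R^{n \times n_{in}}$ is \emph{$G$-invariant} if it agrees at any two
points of $V$ that lie in one orbit. An invariant map $q$ \emph{separates orbits}
if $q(x) = q(y)$ holds only when $x$ and $y$ lie in one orbit. Invariant
polynomials $f_1,\dots,f_{N_{inv}}$ on $\R^{n \times n_{in}}$ form a
\emph{generating set} if every invariant polynomial is a polynomial in
them.\footnote{Finite generating sets exist by Hilbert's theorem. The proof does
not use this, since the set is given in the hypothesis.}

Fix a continuous non-polynomial activation $\sigma : \R \to \R$. A
\emph{perceptron} is a finite sum
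$z \mapsto \sum_i c_i\,\sigma(w_i \cdot z + h_i)$, where the $c_i$ may be vectors.
The network of \citet{kicki_a} is
\begin{equation}
\label{eq:Gamma}
  \Gamma(x) = f_{out}\bigl(\Sigma\Pi(f_{in}(x))\bigr),
  \qquad
  \Sigma\Pi(f_{in}(x)) = \sum_{g \in G} \prod_{j=1}^{n} \phi_j(x_{g(j)}).
\end{equation}
Here $\phi_1,\dots,\phi_n : \R^{n_{in}} \to \R^{n_{mid}}$ and
$f_{out} : \R^{n_{mid}} \to \R^{n_{out}}$ are perceptrons, $f_{in}(x)$ is the
array $(\phi_j(x_i))_{i,j}$, and vectors are multiplied coordinate by coordinate.

An \emph{orbit sum} is a polynomial $s(x) = \sum_{g \in G} \mu(g(x))$, where
$\mu$ is a real multiple, possibly zero, of a monomial in the entries of $x$. It
is invariant and homogeneous. Grouping the variables of $\mu$ by rows gives
$\mu(x) = \prod_j u_j(x_j)$, so an orbit sum has the shape of one latent feature:
\begin{equation}
\label{eq:orbit}
  s(x) = \sum_{g \in G} \prod_{j=1}^{n} u_j(x_{g(j)}).
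\end{equation}

\subsection{The Universality of the $G$-Invariant Network}
\label{sec:univ}

\begin{proposition}[\citealp{kicki_a}]
\label{prop:main}
Let $\mathcal{F}$ be any generating set of polynomial $G$-invariants, of size
$N_{inv}$, and let $n_{mid} \geq N_{inv}$. Let $V \subset \R^{n \times n_{in}}$
be compact and let $f : V \to \R^{n_{out}}$ be continuous and $G$-invariant. For
every $\epsilon > 0$ there is a network \eqref{eq:Gamma} with
$\|f(x) - \Gamma(x)\| < \epsilon$ for all $x \in V$.
\end{proposition}

\begin{proof}
The only approximation result that we use is the classical one, which involves no
symmetry.

\begin{theorem}[\citealp{leshno}; \citealp{pinkus}, Theorem~3.1]
\label{thm:uat}
Every continuous map from a compact subset of $\R^a$ to $\R^b$ is a uniform limit
of perceptrons.\footnote{The sources treat scalar functions defined on all of
$\R^a$. To get this form, extend each coordinate by Tietze's theorem.}
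\end{theorem}

The group is handled by one lemma.

\begin{lemma}
\label{lem:sep}
There is a map $q : \R^{n \times n_{in}} \to \R^{N_{inv}}$ that separates orbits
and whose coordinates are orbit sums.
\end{lemma}

\begin{proof}
Collect the generators into a map $F = (f_1,\dots,f_{N_{inv}})$. Since
$f_i(x) = \frac{1}{m}\sum_{g} f_i(g(x))$, expanding $f_i$ into monomials writes it
as a finite sum $f_i = s_{i1} + s_{i2} + \cdots$ of orbit sums. Because
$\mathcal{F}$ generates, $s_{il} = H_{il} \circ F$ for some polynomials $H_{il}$
on $\R^{N_{inv}}$. For $l = 1$ we may take
$H_{i1}(z) = z_i - \sum_{l>1} H_{il}(z)$, so that
\begin{equation}
\label{eq:split}
  \sum_{l} H_{il}(z) = z_i \qquad \text{for all } z \in \R^{N_{inv}}
  \text{ and all } i.
\end{equation}

Differentiating \eqref{eq:split} shows that the gradients of the $H_{il}$ at the
point $F(0)$ span $\R^{N_{inv}}$. Choose $N_{inv}$ of the $H_{il}$ whose gradients
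there form a basis, and let $H$ be the map with these coordinates. By the inverse
function theorem, $H$ is injective near $F(0)$. Put $q = H \circ F$. Its
coordinates are among the orbit sums $s_{il}$.

Suppose that $q(x) = q(y)$. Orbit sums are homogeneous, so $q(tx) = q(ty)$ for all
$t$. Fix $t > 0$ so small that $F(tx)$ and $F(ty)$ lie where $H$ is injective.
Then $F(tx) = F(ty)$, and so every invariant polynomial agrees at $tx$ and $ty$.
The invariant polynomial $v \mapsto \prod_{g \in G} \|g(v) - tx\|_2^2$ vanishes at
$tx$, hence also at $ty$. Thus $g(y) = x$ for some $g \in G$.
\end{proof}

It remains to pass to perceptrons. Pad $q$ with zeros until it has $n_{mid}$
coordinates. By \eqref{eq:orbit}, there are continuous maps
$u_j : \R^{n_{in}} \to \R^{n_{mid}}$ such that
\begin{equation}
\label{eq:q}
  q(x) = \sum_{g \in G} \prod_{j=1}^{n} u_j(x_{g(j)}).
\end{equation}
As $q$ separates orbits and $f$ is invariant, $f = \rho \circ q$ on $V$ for a map
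$\rho$ defined on the compact set $q(V)$. This map is continuous, because
$\rho^{-1}(C) = q(f^{-1}(C))$ is compact for every closed set $C$.
Theorem~\ref{thm:uat} therefore gives a perceptron $f_{out}$ with
$\|f - f_{out} \circ q\| < \epsilon/2$ on $V$.

Keep $f_{out}$ fixed. By Theorem~\ref{thm:uat} again, let the perceptrons $\phi_j$
tend to $u_j$ uniformly on the compact set of all rows of elements of $V$. The
continuous map $f_{out} \circ \Sigma\Pi$ is uniformly continuous on bounded sets
of arrays, so $\Gamma$ tends to $f_{out} \circ q$ uniformly on $V$. Eventually,
$\|f - \Gamma\| < \epsilon$ on $V$.
\end{proof}

\subsection{Analysis of Computational and Memory Complexity}
\label{sec:cost}

The array $f_{in}(x)$ has $n^2 n_{mid}$ entries, and $\Sigma\Pi$ takes
$m(n-1)n_{mid}$ multiplications \citep{kicki_a}. Since $N_{inv}$ can be large,
\citet{kicki_b} suggested that fewer features may be enough. The last step of our
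proof works for any orbit-separating map of the form \eqref{eq:q}, so it can be
combined with the following result. This remark plays no part in the proof of
Proposition~\ref{prop:main}.

\begin{theorem}[\citealp{dym}, polynomial case of the main theorem]
\label{thm:dg}
Let $G$ act on $\R^D$, and let $p(x,w)$ be a polynomial on $\R^D \times \R^L$
that is invariant in $x$. Suppose that any two points in different orbits are
distinguished by some $p(\cdot,w)$. Then
$(p(\cdot,w_1),\dots,p(\cdot,w_{2D+1}))$ separates orbits for almost all
$w_1,\dots,w_{2D+1}$.
\end{theorem}

Let $p(x,w)$ be the right-hand side of \eqref{eq:orbit}, where $w$ lists the
coefficients of arbitrary polynomials $u_1,\dots,u_n$ of bounded degree. If the
degree bound is large enough, this family contains the orbit sums of
Lemma~\ref{lem:sep}, so Theorem~\ref{thm:dg} applies with $D = n\,n_{in}$. The
network is thus universal whenever
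\begin{equation}
  n_{mid} \geq \min\{N_{inv},\ 2n\,n_{in} + 1\}.
\end{equation}

\section{Comparative Analyses}
\label{sec:comp}

\subsection{An Example with $G = S_2$}
\label{sec:ex}

Lemma~1 of \citet{kicki_a} asserts that every generator can be approximated by a
single latent feature. Its proof takes each generator to be an orbit sum, and
without that assumption the assertion can fail. Let $n = 2$, $n_{in} = 1$,
$G = S_2$, $V = [1,3]^2$ and
\[
  f_1 = x_1 + x_2, \qquad f_2 = (x_1 - x_2)^2 .
\]
These generate the symmetric polynomials, since $x_1x_2 = (f_1^2 - f_2)/4$. A
latent feature has the form $a(x_1)b(x_2) + a(x_2)b(x_1)$, so its table of values
on $\{1,2,3\}^2$ has rank at most $2$ and determinant $0$. The table of $f_2$ has
\[
  \det \begin{bmatrix} 0&1&4\\ 1&0&1\\ 4&1&0 \end{bmatrix} = 8,
\]
so $f_2$ is not a limit of latent features.

Our proof instead splits $f_2$ into the orbit sums $x_1^2 + x_2^2$ and
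$-2x_1x_2$. They correspond to $H_{21} = (z_2 + z_1^2)/2$ and
$H_{22} = (z_2 - z_1^2)/2$. Both have gradient $(0,\frac12)$ at the origin, so
either of them can be chosen together with $H_{11} = z_1$.

\subsection{Compared Proofs}

The original proof can be completed by first replacing $\mathcal{F}$ with a
generating set of at most $N_{inv}$ orbit sums, using the graded Nakayama lemma.
Table~\ref{tab:comp} compares that completed proof with ours. Both rely on
Theorem~\ref{thm:uat}.

\begin{table}[ht]
\caption{What each proof of Proposition~\ref{prop:main} requires.}
\label{tab:comp}
\begin{center}
\small
\begin{tabular}{p{0.2\linewidth}p{0.39\linewidth}p{0.31\linewidth}}
\toprule
Step & Original proof, completed & This paper \\
\midrule
Choosing features
  & Orbit sums that generate the ring, by the graded Nakayama lemma
  & A basis of gradients and the inverse function theorem \\[3pt]
Reaching the target
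  & Yarotsky's theorem, which rests on Weierstrass approximation and
    symmetrization
  & The exact identity $f = \rho \circ q$ \\[3pt]
Passing to perceptrons
  & A normalization of $V$, an error bound for products and a Lipschitz bound
    for $f_{out}$
  & One uniform limit \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Discussion and Conclusion}
\label{sec:conc}

We have proved that the sum-product network is universal with $N_{inv}$ latent
features, for every subgroup of $S_n$ and all input and output dimensions. The
threshold has a plain explanation: it is the number of vectors in a basis of
$\R^{N_{inv}}$.

The generators need not be homogeneous, minimal or algebraically independent,
because the polynomials $H_{il}$ are never required to be unique. The set $V$ may
contain the origin and need not be stable under $G$, and the activation need not
be locally Lipschitz. Like the original argument, ours controls the number of
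latent features only and gives no bound on the hidden widths of the perceptrons.

\end{document}
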